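# THE OPTIMAL RATE OF COORDINATE DESCENT OVER ALL SELECTION RULES FOR M-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate descent (CD) is usually analyzed one selection rule at a time. For quadratic problems whose Hessian is an M-matrix, the cyclic rule is known to beat uniform sampling, and a consistent order, when one exists, is the best cyclic order. In this paper, we ask how fast the best of *all* selection rules is, including greedy and adaptive ones. For every diagonally dominant M-matrix, we show that the optimal asymptotic rate $\mathcal R^*$ satisfies $\tau-1\le 2/\mathcal R^*\le\tau+\sqrt\tau+1$, where $\tau$ is the mean absorption time of the associated random walk. The order $\sqrt\tau$ of the error cannot be improved. The optimum is asymptotically twice the rate of the best importance sampling, and it is attained to leading order by cyclic sweeps stopped at a random coordinate. We also identify problem classes on which no rule beats cyclic CD. Finally, we determine the best rate that can be guaranteed from the smallest eigenvalue alone, and show that a suitable cyclic order always achieves it.

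## 1. Introduction

We consider the coordinate descent (CD) method with exact minimization for the problem

$$\min_{x\in\mathbb R^n}\ \tfrac12x^TAx,\tag{1.1}$$

where $A$ is a symmetric positive definite M-matrix, i.e., its off-diagonal entries are nonpositive. Graph Laplacians with boundary conditions and discretized elliptic operators are standard examples. The only freedom in the method is the choice of the next coordinate. It can be made cyclically (CCD), at random (RCD), greedily, or by any other rule.

For general positive definite matrices, CCD can be slower than RCD by a factor of order $n^2$ [11]. For M-matrices, Gürbüzbalaban, Ozdaglar, Parrilo and Vanli [7] showed that CCD is the faster of the two. Building on Young [15] and Varga [12, 13], they use the following bounds on the iteration matrix $C_\pi$ of any cyclic order $\pi$:

$$(1-\mu)^2\le\rho(C_\pi)\le\frac{1-\mu}{1+\mu}.\tag{1.2}$$

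Here $A$ is irreducible and $\mu$ is its smallest eigenvalue after scaling to unit diagonal. Equality holds on the left exactly for *consistent* orders, which exist if and only if the graph of $A$ is bipartite. This identifies the best cyclic order for bipartite graphs. It leaves open what the best order achieves on other graphs, and whether one should cycle at all. We therefore ask: *what is the fastest rate that any selection rule can achieve, and when does a cyclic rule achieve it?*

Earlier work mainly gives guarantees for particular rules. Nutini et al. [9] analyzed the greedy Gauss–Southwell rule. Frommer and Szyld [4, Theorem 4] optimized bounds for weighted randomized and greedy rules. With suitable weights, their bounds give the rate $1/\tau$ in the notation below. Kwon [8] gives a factor-two comparison between random scans and a fixed deterministic scan, in terms of the norm of one sweep. Heuristics for choosing orders and schedules are developed in [2, 6]. Bounds valid for arbitrary update sequences are known for related mass transport and averaging problems [1, 3, 10], where they give orders of growth on particular families of graphs. We take from [3, 10] the idea of controlling an arbitrary sequence by a quadratic energy. To our knowledge, the optimal rate of CD has not been determined even for the one-dimensional Poisson problem.

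Our answer involves $\tau=d^TA^{-1}d/\operatorname{tr}(A)$, where $d$ is the vector of diagonal entries of $A$. We prove the following.

- For diagonally dominant $A$, the optimal rate per epoch is $(2+O(\tau^{-1/2}))/\tau$ as $\tau\to\infty$, uniformly in the dimension and the graph (Theorem 4.6). The order of the error is sharp.
- The lower bound in (1.2) extends to every schedule that updates all coordinates equally often. If the row sums of $A$ are proportional to its diagonal, it extends to every schedule (Theorem 4.3).
- Some cyclic order always has rate at least $\gamma$, where $\gamma/(e^\gamma-1)=1-\mu$. No selection rule has a better guarantee in terms of $\mu$ alone (Theorem 4.11).

These results concern asymptotic rates without over-relaxation, and they do not count the cost of finding a schedule.

**Outline:** Section 2 describes CD with an arbitrary schedule. Section 3 defines the optimal rate and gives a motivating example. Section 4 contains the main results, and Section 5 evaluates them on examples.

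**Notation:** Inequalities between vectors or matrices are entry-wise. We write $\mathbb 1$ for the all-ones vector, $e_i$ for the $i$th unit vector, $\rho$ for the spectral radius, $\|\cdot\|$ for the Euclidean and operator norms, and $y_+=\max(y,0)$. Superscripts on vectors count iterations.

## 2. Coordinate Descent with an Arbitrary Schedule

We write $A=D-W$ and $W=L+L^T$, where $D=\operatorname{diag}(d_1,\dots,d_n)$ and $L$ is strictly lower triangular. Minimizing (1.1) over coordinate $i$ replaces $x_i$ by $(Wx)_i/d_i$. This is the linear map

$$T_i=I-\frac1{d_i}e_ie_i^TA,$$

which is an orthogonal projection for the inner product $x^TAy$. A *schedule* is any sequence $s=(i_0,i_1,\dots)$ of coordinates. It generates the iterates

$$x^k=M_kx^0,\qquad M_k=T_{i_{k-1}}\cdots T_{i_0}.$$

In particular, one sweep of CCD in the order $1,\dots,n$ has the matrix $C=(D-L)^{-1}L^T$.

We charge $d_i$ for an update of coordinate $i$, and call a total cost of $V=\operatorname{tr}(A)$ an *epoch*. If coordinate $i$ occurs $N_i(k)$ times in the first $k$ iterations, the number of epochs used is

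$$\ell_k=\frac1V\sum_id_iN_i(k).$$

With unit diagonal, as in [7], an epoch is $n$ updates. For the Laplacian of an unweighted graph, the cost of an update is the number of edges it examines. Any other positive costs can be put in this form by rescaling the variables.

## 3. Comparison of Selection Rules

### 3.1. The Optimal Asymptotic Rate

We define the asymptotic worst-case rate of a schedule, and the optimal rate, by

$$\mathcal R(s)=\limsup_{k\to\infty}\ -\frac1{\ell_k}\log\|M_k\|,\qquad \mathcal R^*=\sup_s\mathcal R(s).\tag{3.1}$$

For CCD this gives the usual rate $\mathcal R(C_\pi)=-\log\rho(C_\pi)$. If $\|M_k\|\le e^{-R\ell_k}$ for some $k\geq 1$, then repeating the first $k$ updates gives a schedule of rate at least $R$. Hence $\mathcal R^*$ is also the supremum over periodic schedules.

### 3.2. A Motivating Example

Let $n=3$, $D=I$, $W_{12}=\beta\in(0,1)$, $W_{23}=\epsilon$ and $W_{13}=0$. The natural order is consistent, and its rate tends to $-2\log\beta$ as $\epsilon\to0$. Now repeat the word $(1,2,1,2,3)$ instead. One period takes $5/3$ epochs, and the spectral radius of its matrix tends to $\beta^4$. The rate therefore tends to $-\frac{12}5\log\beta$. Thus a consistent order need not be optimal, and the optimal rate depends on more than $\mu$.

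## 4. The Fastest Selection Rules

We work under the following assumption.

**Assumption 1.** *The matrix $A$ is symmetric, positive definite and irreducible, $W\ge0$, and $n\ge2$.*

Let $\mu\in(0,1)$ be the smallest eigenvalue of $D^{-1}A$. By the Perron–Frobenius theorem, there is $v>0$ with $Wv=(1-\mu)Dv$. We define

$$u=A^{-1}D\mathbb 1,\qquad\tau=\frac1V\sum_id_iu_i=\frac{u^TAu}{V}.\tag{4.1}$$

Since $A^{-1}\ge0$ and $Wu=D(u-\mathbb 1)$, we have $u_i>1$ for all $i$.

The matrix $A$ is *diagonally dominant* if $A\mathbb 1\ge0$. In that case, consider the walk that moves from $i$ to $j$ with probability $W_{ij}/d_i$ and is absorbed with the remaining probability. Its expected lifetime from $i$ is $u_i$, so $\tau$ is its mean absorption time.

The Rayleigh quotient of $D^{1/2}A^{-1}D^{1/2}$ at $D^{1/2}\mathbb 1$ equals $\tau$. Hence $\tau\le1/\mu$, with equality if and only if $A\mathbb 1=\mu D\mathbb 1$. We call such matrices *homogeneous*.

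**Remark 1.** Since $M_k\ge0$, the ratio $\|M_kx^0\|/\|M_k\|$ is bounded above and below by positive constants for any fixed $x^0>0$. Every run of a greedy, adaptive or randomized rule produces some schedule. Upper bounds on $\mathcal R^*$ therefore apply to every run of such a rule from a positive initial point.

### 4.1. Upper Bounds for Arbitrary Schedules

In this section, we compare the logarithms of the iterates with an auxiliary sequence that is itself generated by CD.

#### 4.1.1. Definition & Properties

**Definition 4.1** (Logarithmic Iterates). *Let $z>0$ satisfy $Az>0$, and set*

$$w_{ij}=W_{ij}z_iz_j,\qquad w_i=\sum_jw_{ij},\qquad\kappa_i=\log\frac{d_iz_i^2}{w_i}>0.$$

*The logarithmic iterates of a schedule are $g^0=0$ and $g^{k+1}=g^k+\delta_ke_{i_k}$, where $\delta_k$ is determined by*

$$g_i^{k+1}=\kappa_i+\sum_j\frac{w_{ij}}{w_i}g_j^k\qquad\text{for }i=i_k.\tag{4.2}$$

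The next lemma gives the two properties of these iterates that we need.

**Lemma 4.2.** *Suppose Assumption 1 holds. For every schedule and every $k$, we have $(M_kz)_i\ge z_ie^{-g_i^k}$ for all $i$, and*

$$\sum_{m<k}w_{i_m}\delta_m^2\le2\sum_{m<k}w_{i_m}\kappa_{i_m}\delta_m.\tag{4.3}$$

*Proof.* The first claim holds for $k=0$. If it holds for $k$ and $i=i_k$, then Jensen's inequality gives

$$(M_{k+1}z)_i\ge\frac1{d_iz_i}\sum_jw_{ij}e^{-g_j^k}\ge\frac{w_i}{d_iz_i}\exp\Big(-\sum_j\frac{w_{ij}}{w_i}g_j^k\Big)=z_ie^{-g_i^{k+1}}.$$

The other coordinates do not change. For the second claim, let

$$F(g)=\sum_{i<j}w_{ij}(g_i-g_j)^2-2\sum_iw_i\kappa_ig_i.$$

As a function of $g_i$, this is a quadratic with leading coefficient $w_i$, and (4.2) is its minimizer. Hence $F(g^k)=-\sum_{m<k}w_{i_m}\delta_m^2$. Dropping the first sum in $F(g^k)$, which is nonnegative, gives (4.3). ∎

#### 4.1.2. Convergence Rates

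We call a schedule *balanced* if $N_i(k)/\ell_k\to1$ for every $i$. Every sequence of permutations is balanced, however the permutations are chosen.

**Theorem 4.3.** *Suppose Assumption 1 holds. Then every schedule $s$ satisfies*

$$\mathcal R(s)\le\frac2{\tau-1}.$$

*If $s$ is balanced or $A$ is homogeneous, then $\mathcal R(s)\le-2\log(1-\mu)$.*

*Proof.* By (4.2), we have $g^k\ge0$. By Lemma 4.2, we have $-\log\|M_k\|\le\min_ig_i^k+O(1)$, with a constant that depends only on $z$. We use three choices of $z$.

First take $z=u$, and put $a_i=\sqrt{u_i(u_i-1)}$. Then $w_i=d_ia_i^2$. The inequality $\log y\le(y-1)/\sqrt y$ for $y\ge1$ gives

$$\kappa_i=\log\frac{u_i}{u_i-1}\le\frac1{a_i}.$$

Let $r_m=a_{i_m}\delta_m$. The right side of (4.3) equals $2\sum_iw_i\kappa_ig_i^k$, so

$$\sum_{m<k}d_{i_m}r_m^2\le2\sum_id_ia_ig_i^k=2\sum_{m<k}d_{i_m}r_m.$$

Since $\sum_{m<k}d_{i_m}=V\ell_k$, it follows that

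$$S_k:=\sum_{m<k}d_{i_m}(r_m-2)^2\le4V\ell_k-2\sum_id_ia_ig_i^k.$$

As $\sum_id_ia_i\ge V(\tau-1)$, we obtain

$$-\log\|M_k\|\le\frac1{\tau-1}\Big(2\ell_k-\frac{S_k}{2V}\Big)+O(1).\tag{4.4}$$

The first claim follows from $S_k\ge0$.

Next take $z=v$, so that every $\kappa_i$ equals $\kappa:=-\log(1-\mu)$. Let $N=\max_iN_i(k)$. Each $g_i^k$ is a sum of at most $N$ increments, so (4.3) and the Cauchy–Schwarz inequality give

$$\sum_iw_i(g_i^k)^2\le2\kappa N\sum_iw_ig_i^k.$$

Hence $g_i^k\le2\kappa N$ for some $i$, and

$$-\log\|M_k\|\le2\kappa\max_iN_i(k)+O(1).\tag{4.5}$$

This proves the claim for balanced schedules.

Finally, if $A$ is homogeneous, take $z=\mathbb 1$. Then $w_i=(1-\mu)d_i$ and $\kappa_i=\kappa$, so

$$\Big(\sum_id_ig_i^k\Big)^2\le V\ell_k\sum_{m<k}d_{i_m}\delta_m^2\le2\kappa V\ell_k\sum_id_ig_i^k.$$

Hence $\min_ig_i^k\le2\kappa\ell_k$. ∎

### 4.2. Convergence Rate of Truncated Sweeps

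In this section, we construct schedules that match Theorem 4.3. They update coordinate $i$ with frequency roughly proportional to $u_i$, while neighboring coordinates still alternate most of the time.

#### 4.2.1. Definition & Properties

**Definition 4.4** (Truncated Sweeps). *Given weights $q>0$, label the coordinates so that $q_1\ge\dots\ge q_n$. A truncated sweep draws an index $J$ with $\mathbb P(J\ge i)=q_i/q_1$ and updates the coordinates $1,\dots,J$ in this order. Successive sweeps are independent.*

The following lemma reduces the analysis to one inequality for each coordinate.

**Lemma 4.5.** *Suppose Assumption 1 holds, $q\ge u/2$, and*

$$q_i\ge u_i-\frac1{2d_i}\sum_jW_{ij}u_j\min\Big(1,\frac{q_i}{q_j}\Big)\qquad\text{for all }i.\tag{4.6}$$

*Then truncated sweeps have rate at least $V/\sum_id_iq_i$ with probability one.*

*Proof.* Let $Q=\operatorname{diag}(q)$. The first $J$ rows of the matrix of a truncated sweep are those of $C$, and the remaining rows are those of $I$. Its expectation is therefore

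$$B=I-q_1^{-1}Q(I-C)=I-q_1^{-1}Q(D-L)^{-1}A.$$

Since $B\ge0$, the number $\lambda=\rho(B)$ is an eigenvalue with a real eigenvector $x$. Moreover, $\lambda\le1$, because $B$ is an average of products of $A$-orthogonal projections. The eigenvalue equation gives

$$x^TAx=(1-\lambda)\,q_1\,x^T(D-L)Q^{-1}x.\tag{4.7}$$

In particular, the quadratic form on the right is positive.

Let $H$ be the symmetric part of $A-(D-L)Q^{-1}$. Because the weights are sorted,

$$H_{ii}=d_i\Big(1-\frac1{q_i}\Big),\qquad H_{ij}=-W_{ij}\Big(1-\frac1{2\max(q_i,q_j)}\Big)\le0\quad(i\ne j).$$

Using $Au=D\mathbb 1$, we see that (4.6) says exactly that $Hu\ge0$. Thus $\operatorname{diag}(u)H\operatorname{diag}(u)$ is symmetric, with nonpositive off-diagonal entries and nonnegative row sums. Hence $H$ is positive semidefinite, and (4.7) yields

$$\lambda\le1-1/q_1<e^{-1/q_1}.$$

Let $\Pi_h\ge0$ be the matrix of the first $h$ sweeps. Then $\mathbb E\|\Pi_h\|\le\mathbb 1^TB^h\mathbb 1$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\|\Pi_h\|\le e^{-h/q_1}$ for all large $h$. A sweep takes $\sum_id_iq_i/(q_1V)$ epochs in expectation, so the strong law of large numbers completes the proof. ∎

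#### 4.2.2. Convergence Rates

We can now prove the main result.

**Theorem 4.6.** *Suppose Assumption 1 holds. Then $1/\tau\le\mathcal R^*\le2/(\tau-1)$. If $A$ is diagonally dominant, then*

$$\tau-1\le\frac2{\mathcal R^*}\le\tau+\sqrt\tau+1,\tag{4.8}$$

*and suitable truncated sweeps almost surely have rate at least $2/(\tau+\sqrt\tau+1)$.*

*Proof.* The upper bound on $\mathcal R^*$ is Theorem 4.3. The weights $q=u$ satisfy (4.6), which gives $\mathcal R^*\ge1/\tau$.

Now let $A$ be diagonally dominant and put $f=(u+\mathbb 1)/2$. We choose $q$ to solve

$$q_i=f_i+\frac1{d_i}\sum_jW_{ij}(q_j-q_i)_+\qquad\text{for all }i.\tag{4.9}$$

To see that a solution exists, take $q$ in the box $\prod_i[f_i,\max_jf_j]$. Let $\Phi_i(q)$ be the zero of the strictly increasing function

$$t\mapsto t-f_i-\frac1{d_i}\sum_jW_{ij}(q_j-t)_+.$$

The map $\Phi$ is continuous and sends the box into itself, so it has a fixed point by Brouwer's theorem.

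Since $Wu=D(u-\mathbb 1)$, the right side of (4.6) equals

$$f_i+\frac1{d_i}\sum_jW_{ij}\frac{u_j}{2q_j}(q_j-q_i)_+.$$

As $q\ge f\ge u/2$, equation (4.9) implies (4.6).

It remains to bound $y=q-f\ge0$. Let $U_i=\{j:q_j>q_i\}$ and $b_i=\sum_{j\in U_i}W_{ij}/d_i$. Then (4.9) reads

$$(1+b_i)\,y_i=\frac1{d_i}\sum_{j\in U_i}W_{ij}(y_j+f_j-f_i).$$

The Cauchy–Schwarz inequality and $b_i/(1+b_i)^2\le1/4$ give

$$4d_iy_i^2\le\sum_{j\in U_i}W_{ij}(y_j+f_j-f_i)^2.$$

We sum over $i$ and apply Minkowski's inequality. Each pair $\{i,j\}$ occurs at most once, so

$$2\sqrt{y^TDy}\le\Big(\sum_{i,j}W_{ij}y_j^2\Big)^{1/2}+\frac12\Big(\sum_{i<j}W_{ij}(u_i-u_j)^2\Big)^{1/2}.$$

By diagonal dominance, the first sum is at most $y^TDy$ and the second is at most $u^TAu=V\tau$. Hence $y^TDy\le V\tau/4$, and $\sum_id_iy_i\le V\sqrt\tau/2$ by Cauchy–Schwarz. We conclude that

$$\frac1V\sum_id_iq_i\le\frac{\tau+1+\sqrt\tau}2,$$

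and Lemma 4.5 gives the result. ∎

The next proposition, proved in Appendix A, shows that both the hypothesis and the error term in (4.8) are needed.

**Proposition 4.7.** *(i) The infimum of $\tau\mathcal R^*$ over all matrices satisfying Assumption 1 is $1$.*

*(ii) There is a constant $c>0$ and a sequence of diagonally dominant matrices with unit diagonal, satisfying Assumption 1, for which $\tau\to\infty$ and $2/\mathcal R^*\ge\tau+c\sqrt\tau$.*

We next describe when cycling is optimal.

**Corollary 4.8.** *Suppose Assumption 1 holds.*

*(i) If $A$ is homogeneous and $\pi$ is a consistent order, then $\mathcal R(C_\pi)=\mathcal R^*=-2\log(1-\mu)$.*

*(ii) As $\tau\to\infty$, uniformly over diagonally dominant $A$ and orders $\pi$,*

$$\frac{\mathcal R(C_\pi)}{\mathcal R^*}=\mu\tau\,\big(1+O(\tau^{-1/2})\big).$$

*In particular, CCD is asymptotically optimal if and only if $\mu\tau\to1$.*

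*Proof.* Part (i) follows from Theorem 4.3 and the equality case of (1.2). For part (ii), (1.2) gives $\mathcal R(C_\pi)=2\mu(1+O(\mu))$. Now use $\mu\le1/\tau$ and (4.8). ∎

**Remark 2.** Consider RCD with probabilities $p_i>0$, so that one step takes $c=\sum_ip_id_i/V\le1$ epochs on average. Its rate, measured on expected iterates as in [7], is $-c^{-1}\log(1-\sigma)$, where

$$\sigma=\min_{x\ne0}\frac{x^TAx}{\sum_id_ix_i^2/p_i}\le\frac c\tau.$$

The inequality follows by taking $x=u$ and applying Cauchy–Schwarz. It is an equality when $p$ is proportional to $u$, because $u$ is then a positive eigenvector of the nonnegative expected iteration matrix. The best RCD rate thus lies between $1/\tau$ and $1/(\tau-1)$. For diagonally dominant matrices, the best rule is therefore asymptotically twice as fast as the best RCD.

### 4.3. Convergence Rate of the Best Cyclic Order

In this section, we find the best guarantee in terms of $\mu$. We assume neither diagonal dominance nor the existence of a consistent order.

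#### 4.3.1. Definition & Properties

**Definition 4.9** (Phase Order). *Given phases $\theta\in[0,1)^n$, the phase order lists the coordinates by increasing $\theta_i$, with ties broken arbitrarily. For $\alpha>0$, let $\varphi_\alpha$ be the $1$-periodic function with*

$$\varphi_\alpha(t)=\tfrac12\big(e^{\alpha t}+e^{\alpha(1-t)}\big),\qquad0\le t\le1.$$

The function $\varphi_\alpha$ is continuous, even, and decreasing on $[0,1/2]$. It is strictly increasing in $\alpha$, and its mean over a period is $(e^\alpha-1)/\alpha$. The next lemma extends to arbitrary phases the diagonal scaling used for consistent orders in [13, 15].

**Lemma 4.10.** *Suppose Assumption 1 holds, $\gamma>0$, and*

$$\sum_jW_{ij}\varphi_\gamma(\theta_i-\theta_j)v_j\le d_iv_i\qquad\text{for all }i.\tag{4.10}$$

*Then CCD in the phase order has rate at least $\gamma$.*

*Proof.* Relabel so that $\theta_1\le\dots\le\theta_n$. By (1.2), $\rho(C)=e^{-\alpha}$ for some $\alpha>0$. Since $C\ge0$, this eigenvalue has an eigenvector $x\ge0$, which satisfies

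$$d_ix_i=\sum_{j<i}W_{ij}x_j+e^\alpha\sum_{j>i}W_{ij}x_j.\tag{4.11}$$

Put $y_i=e^{\alpha\theta_i}x_i$. Multiplying (4.11) by $e^{2\alpha\theta_i}x_i$ and summing gives

$$y^TDy=\sum_{i,j}W_{ij}\varphi_\alpha(\theta_i-\theta_j)y_iy_j\le\sum_i\frac{y_i^2}{v_i}\sum_jW_{ij}\varphi_\alpha(\theta_i-\theta_j)v_j,$$

where we used $2y_iy_j\le y_i^2v_j/v_i+y_j^2v_i/v_j$. If $\alpha<\gamma$, then (4.10) makes the right side strictly smaller than $y^TDy$, a contradiction. ∎

#### 4.3.2. Convergence Rates

Let $\gamma(\mu)$ be the positive solution of $\gamma/(e^\gamma-1)=1-\mu$. We choose the phases by a continuous version of the familiar argument that a maximum cut contains at least half of the edges at every vertex.

**Theorem 4.11.** *Suppose Assumption 1 holds. Then some order $\pi$ satisfies $\mathcal R(C_\pi)\ge\gamma(\mu)$. Moreover, for each $\mu\in(0,1)$,*

$$\inf_A\ \max_\pi\mathcal R(C_\pi)=\inf_A\ \mathcal R^*=\gamma(\mu),$$

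*where the infima are over matrices of all sizes that satisfy Assumption 1 with this value of $\mu$.*

*Proof.* Let $\gamma=\gamma(\mu)$, and let $\theta$ minimize $\sum_{i<j}W_{ij}v_iv_j\varphi_\gamma(\theta_i-\theta_j)$ over the torus $(\mathbb R/\mathbb Z)^n$. Replacing one phase $\theta_i$ by a uniformly random phase cannot decrease this sum in expectation. Hence

$$\sum_jW_{ij}\varphi_\gamma(\theta_i-\theta_j)v_j\le\frac{e^\gamma-1}\gamma(Wv)_i=d_iv_i,$$

and Lemma 4.10 proves the first claim.

For the converse, take $D=I$ and $W_{ij}=(1-\mu)/(n-1)$ for all $i\ne j$. Define $\gamma_n>0$ and $\eta=e^{-\gamma_n/n}$ by

$$\frac{1-\mu}{n-1}\sum_{j=1}^{n-1}e^{\gamma_nj/n}=1,\qquad\text{equivalently}\qquad\frac{1-\mu}{n-1}\sum_{j=1}^{n-1}\eta^j=\eta^n.\tag{4.12}$$

Run any schedule from $x^0=\mathbb 1$. We claim that the $j$th largest entry of $x^k$ is at least $\eta^{k+j}$ for every $j$. This holds for $k=0$. If it holds for $k$, then the $j$th largest of the $n-1$ entries left unchanged by the next update is at least $\eta^{k+1+j}$. By (4.12), the updated entry is at least $\eta^{k+1+n}$. This proves the claim for $k+1$.

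Thus $\mathcal R^*\le\gamma_n$. The first average in (4.12) converges, for a fixed exponent $\gamma$, to $\int_0^1e^{\gamma t}dt$, and it is increasing in $\gamma$. Hence $\gamma_n\to\gamma(\mu)$. ∎

**Remark 3.** Since $(e^\gamma-1)/\gamma<(e^\gamma+1)/2$, we have $e^{-\gamma(\mu)}<(1-\mu)/(1+\mu)$ for every $\mu$. The ratio of the two sides tends to $0$ as $\mu\to1$. Also, for the complete graph in the proof, $(\eta,\eta^2,\dots,\eta^n)^T$ is a positive eigenvector of $C$ with eigenvalue $\eta^n$. So $\mathcal R(C)=\mathcal R^*=\gamma_n$ for that matrix, although it has no consistent order when $n\ge3$.

The order in Theorem 4.11 depends on the entries of $A$. If it may depend only on the graph $G$ of $A$, the relevant parameter is the *circular chromatic number* $\chi$. This is the smallest $\chi\ge2$ for which there are phases whose distance in $\mathbb R/\mathbb Z$ is at least $1/\chi$ along every edge. The same parameter governs periodic resource sharing [14].

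**Corollary 4.12.** *Let $G$ be a connected graph on $n\ge2$ vertices, and let $\gamma_G(\mu)$ solve $(1-\mu)\varphi_\gamma(1/\chi)=1$. There is a single order whose rate is at least $\gamma_G(\mu)$ for every $A$ that has graph $G$ and satisfies Assumption 1. No fixed order has a better guarantee for any value of $\mu$.*

*Proof.* Phases that attain $\chi$ satisfy (4.10) with $\gamma=\gamma_G(\mu)$, which proves the first claim. If $G$ is bipartite, then $\chi=2$ and the second claim follows from (1.2).

Otherwise, we use the theorem of Goddyn, Tarsi and Zhang [5]: every orientation of $G$ has a cycle in which at most a fraction $1/\chi$ of the edges oppose the direction of traversal. Label the vertices in the given order and orient each edge toward its larger endpoint. We obtain a cycle $j_0,\dots,j_p=j_0$ for which the fraction $t$ of steps with $j_{m+1}<j_m$ is at most $1/\chi$.

Take $D=I$, give the edges of this cycle weight $(1-\mu)/2$, and give all other edges weight zero. Let $\alpha$ solve $(1-\mu)\varphi_\alpha(t)=1$, so that $\alpha\le\gamma_G(\mu)$. Define $x$ to vanish off the cycle and to satisfy $x_{j_0}=1$ and

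$$\frac{x_{j_{m+1}}}{x_{j_m}}=\begin{cases}e^{-\alpha t},&j_{m+1}>j_m,\\ e^{\alpha(1-t)},&j_{m+1}<j_m.\end{cases}$$

These ratios multiply to $1$, and $x$ satisfies (4.11). Hence $\rho(C)\ge e^{-\gamma_G(\mu)}$. Finally, give the other edges of $G$ weight $\epsilon$ and rescale $W$ to keep $\rho(W)=1-\mu$. The claim follows by continuity as $\epsilon\to0$. ∎

## 5. Examples

We first consider the Poisson problem on $n$ points of a line, with $D=I$ and $W_{i,i+1}=1/2$. Here $u_i=i(n+1-i)$ and $\tau=(n+1)(n+2)/6$, while $\mu=1-\cos(\pi/(n+1))$. The rates per epoch as $n\to\infty$ are as follows.

| Uniform RCD | Best weighted RCD | CCD, any order | Best of all rules |
|---|---|---|---|
| $\pi^2/(2n^2)$ | $6/n^2$ | $\pi^2/n^2$ | $12/n^2$ |

The largest possible gain over CCD is therefore $12/\pi^2\approx1.22$.

For the five-point Laplacian on a square grid, expanding $\mathbb 1$ in the sine eigenbasis gives

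$$\mu\tau\to\frac{128}{\pi^4}\sum_{j,k\ge1\text{ odd}}\frac1{j^2k^2(j^2+k^2)}\approx0.694.$$

By Corollary 4.8, truncated sweeps are asymptotically about $1.44$ times as fast as red-black Gauss–Seidel, and no rule gains more.

Next, let $A=D-(1-\mu)W_0$, where $W_0$ and $D$ are the adjacency and degree matrices of a connected undirected graph. Such systems arise in PageRank and label propagation, and they are homogeneous. No rule is more than twice as fast as the Jacobi iteration, whose rate is $-\log(1-\mu)$. On a bipartite graph, updating the two sides in turn is exactly optimal.

Finally, the matrices (3.4) and (5.1) of [7] are homogeneous and consistently ordered, and the matrix (5.2) of [7] is covered by Remark 3. On all three test problems used there to compare CCD with RCD, no selection rule has a better rate than CCD.

## 6. Conclusion

We determined the optimal asymptotic rate of CD over all selection rules for diagonally dominant M-matrices, up to an error of optimal order. The rate of CCD is governed by the smallest eigenvalue, whereas the optimal rate is governed by the mean absorption time. For large $\tau$, the product $\mu\tau$ measures how much is lost by cycling. Among all M-matrices with a given smallest eigenvalue, a well-chosen cyclic order is optimal in the worst case.

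## Appendix A. Proof of Proposition 4.7

**Part (i).** Let $n=2$ and $W_{12}=\beta\sqrt{d_1d_2}$ with $0<\beta<1$. Since $T_i^2=T_i$, alternation is optimal, and $\mathcal R^*=-2\log\beta$. Direct computation gives

$$\tau=\frac{d_1+d_2+2\beta\sqrt{d_1d_2}}{(1-\beta^2)(d_1+d_2)}.$$

Letting $d_2/d_1\to0$ and $\beta\to1$ gives $\tau\mathcal R^*\to1$. Theorem 4.6 gives the matching lower bound.

**Part (ii).** We construct a path on which unequal update frequencies force the term $S_k$ in (4.4) to be large. Let $n$ be large and even. For $0\le j\le n$, put $c_j=2/5$ if $j$ is even and $c_j=3/5$ if $j$ is odd. Let $A$ be tridiagonal with $D=I$ and $W_{i,i+1}=c_i$. This matrix is diagonally dominant and satisfies Assumption 1. Substitution shows that

$$u_i=\sum_{j=0}^{i-1}\frac{n/2-j}{c_j}=\frac{25}{24}\,i(n-i)+O(n),\qquad\min_iu_i=u_1=\frac{5n}4.$$

Hence $\tau\sim25n^2/144$. The bound $\mu\le u^TAu/u^Tu$ gives, for $\kappa=-\log(1-\mu)$,

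$$\kappa\tau\le(1+o(1))\frac{(\sum_iu_i)^2}{n\sum_iu_i^2}=\frac56+o(1).\tag{A.1}$$

By Section 3.1, it suffices to bound the rate of a periodic schedule. We may assume that it updates every coordinate, since otherwise $\|M_k\|\ge1$. We use $a_i$, $r_m$ and $S_k$ from the proof of Theorem 4.3. Below, the terms $O(1)$ may depend on $n$ and the schedule, but not on $k$.

Let iteration $m$ update a coordinate $i\in\{2,\dots,n-1\}$ that has been updated before. Let $J_m$ be the set of updates of $i-1$ and $i+1$ since the previous update of $i$. Denote their numbers by $h_-$ and $h_+$, and put $h=h_-+h_+$. Subtracting (4.2) at the two updates of $i$ gives

$$r_m=\sum_{m'\in J_m}\omega_{i,i_{m'}}r_{m'},\qquad\omega_{ij}=W_{ij}\frac{u_iu_j}{a_ia_j}=W_{ij}\big(1+O(1/n)\big)\le1.$$

Put $E_m=(r_m-2)^2+\sum_{m'\in J_m}(r_{m'}-2)^2$. By Cauchy–Schwarz,

$$4\big(\omega_{i,i-1}h_-+\omega_{i,i+1}h_+-1\big)^2=\Big(r_m-2-\sum_{m'\in J_m}\omega_{i,i_{m'}}(r_{m'}-2)\Big)^2\le(1+h)E_m.$$

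The only solution of $2x+3y=5$ in nonnegative integers is $(1,1)$. For any other pair with $x+y=h$,

$$|2x+3y-5|\ge\max(1,2h-5)\ge\frac{1+h}4.$$

Therefore, if $(h_-,h_+)\ne(1,1)$ and $n$ is large, then

$$|\omega_{i,i-1}h_-+\omega_{i,i+1}h_+-1|\ge\frac{1+h}{40},$$

and so $1+h\le400E_m$. In all cases, $|h_\pm-1|\le400E_m$. Summing over the updates of $i$ after its first, and using periodicity to bound the end effects, we obtain

$$|N_{i\pm1}(k)-N_i(k)|\le400\sum_{m<k:\ i_m=i}E_m+O(1).$$

Each term of $S_k$ occurs in at most three of the $E_m$. Each edge of the path has an endpoint in $\{2,\dots,n-1\}$, and each vertex lies on at most two edges. Since $\min_iN_i(k)\le\ell_k$, summing along the path gives

$$\max_iN_i(k)\le\ell_k+2400\,S_k+O(1).$$

If $S_k\le\ell_k/24000$, then (4.5) and (A.1) give, for large $n$,

$$-\log\|M_k\|\le2.2\,\kappa\ell_k+O(1)\le\frac{1.9\,\ell_k}\tau+O(1).$$

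Otherwise, (4.4) with $V=n$ gives

$$-\log\|M_k\|\le\frac{2\ell_k}{\tau-1}\Big(1-\frac1{96000\,n}\Big)+O(1).$$

The second bound is the weaker one, so it holds for all $k$. Consequently,

$$\frac2{\mathcal R^*}\ge(\tau-1)\Big(1+\frac1{96000\,n}\Big).$$

Since $\sqrt\tau\sim5n/12$, the right side is at least $\tau+c\sqrt\tau$ for an absolute constant $c>0$ and all large even $n$. ∎
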